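# Normal Cones and Non-Dominated Inequalities for Quadratic Optimisation with Domain Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 2021, Galli and Letchford characterised the vertices of the convex set that arises when a quadratic function is minimised over a product of closed subsets of the reals. We extend their theorem to faces, by describing the normal cone of a face, up to multiples of a defining inequality, with first-order conditions. For arbitrary closed domains, this covers the faces defined by strictly convex quadratics, which include all extreme points. For "tame" domains, which include those of continuous, semi-continuous and bounded or unbounded integer variables, it covers all faces. For tame domains we also address two questions of Galli and Letchford. We characterise the non-dominated psd inequalities and, under a commensurability condition that holds for rational data, those that define maximal faces. Finally, we extend their facet-lifting result from finite domains to $\mathbb Z$ and to bounded domains in which 0 and 1 are isolated, and show that isolation cannot be dropped.

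**Keywords:** mixed-integer nonlinear programming, convex analysis, copositive matrices

## 1 Introduction

Quadratic problems with binary, integer, box-constrained or semi-continuous variables can be treated together in a model of Buchheim and Wiegele [2]:

$$\min\big\{x^TQx+c^Tx:\ x_i\in D_i\ (i=1,\ldots,n)\big\},$$

where each domain $D_i\subseteq\mathbb R$ is closed. Let $S=D_1\times\cdots\times D_n$. Galli and Letchford [9] studied the associated convex set

$$C=\text{cl conv}\big\{(x,xx^T):\ x\in S\big\}\subseteq\mathbb R^{n+\binom{n+1}{2}}.$$

Their Theorem 1 states that the extreme point $(x,xx^T)$ has a full-dimensional normal cone if and only if every $x_i$ is a boundary point of its domain, in a sense recalled below. It does not cover the other extreme points, or faces of positive dimension.

We study the underlying question. Given a quadratic $q$ that is non-negative on $S$, for which quadratics $p$ is $p+\mu q$ non-negative on $S$ for some $\mu$? Our results are as follows.

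- We give a necessary and sufficient first-order condition (Theorem 1). It holds for all closed domains when $q$ is strictly convex. It holds for all $q$ when the domains are *tame*, that is, built from finitely many intervals and their periodic repetitions. No rationality is assumed.
- Under the same hypotheses, this determines the dimension of the normal cone of the face defined by $q$. The vertex theorem of [9] follows by taking $q=\|x-x^*\|^2$.
- Two problems left open in [9] ask which psd inequalities are non-dominated, and which define maximal faces. For tame domains, we solve the first completely, and the second under a commensurability condition (Theorem 3).
- We extend the lifting of Boolean quadric facets in [9] to some infinite domains. When all variables share one bounded domain, we determine exactly when every such facet lifts (Theorem 4 and Corollary 5).

Section 2 discusses earlier work. Section 3 proves the results on normal cones, Section 4 turns to valid inequalities, and Section 5 lists what remains open.

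We write $N=\{1,\ldots,n\}$ and assume that $|D_i|\ge2$ for all $i$. A *quadratic* is a real polynomial of degree at most two. The symmetric matrices of the second-degree parts of $p$ and $q$ are denoted by $P$ and $Q$. Replacing each product $x_ix_j$ with a variable $y_{ij}$, we also regard a quadratic as an affine function on the space containing $C$.

A quadratic is *valid* if it is non-negative on $S$, and $E$ denotes the space of quadratics that vanish on $S$. A valid $q\notin E$ is *non-dominated* if, whenever it is a sum of two valid quadratics, both lie in $\mathbb Rq+E$. A face is *maximal* if it is maximal among the proper faces. The *normal cone* $\mathcal N(F)$ of a non-empty face $F$ is the set of valid quadratics that vanish on $F$. (The usual normal cone is obtained by dropping constant terms and changing sign.) A *vertex* is an extreme point whose normal cone has dimension $n+\binom{n+1}{2}$.

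As in [9], a point $s\in D_i$ is a *high-point* if $(s,s+\epsilon)\cap D_i=\emptyset$ for some $\epsilon>0$, and a *low-point* if $(s-\epsilon,s)\cap D_i=\emptyset$ for some $\epsilon>0$. It is a *boundary point* if it is at least one of these, and *isolated* if it is both.

## 2 Literature Review

We confine ourselves to work on the facial structure of $C$ and of its dual cone.

### 2.1 Vertices and valid inequalities

Burer and Letchford studied $C$ for the unit box [3] and for the domains $\mathbb R$, $\mathbb R_+$, $\mathbb Z$ and $\mathbb Z_+$ [4]. Galli and Letchford [9] extended several of their results to general domains. Besides the vertex theorem, they gave a sufficient condition for a *psd inequality* $(a^Tx-s)^2\ge0$ to be non-dominated and to define a maximal face [9, Proposition 9]. They also showed that facets of Padberg's Boolean quadric polytope $\mathrm{BQP}_m$ [13] lift to facets of $C$ when the domains involved are finite [9, Proposition 13]. That form of lifting goes back to [4].

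### 2.2 Continuous domains

The closest predecessor of our main theorem is due to Dickinson and Hildebrand [6]. They described the feasible directions of the copositive cone at a given matrix in terms of the zeros of that matrix. We use their result as Lemma 3. When every domain is a finite union of intervals, our Theorem 1 follows quickly from it. The main new difficulty comes from unbounded integer variables.

Recently, Zhang, Ouyang and Yang [15] classified the extreme non-negative quadratics for two switching variables. Their Lemma 2.9 is a perturbation criterion of the same type for that set.

### 2.3 Integer domains

Erdahl [8] classified the extreme rays of the cone of quadratics that are non-negative on $\mathbb Z^n$. They include the squares $(a^Tx-s)^2$ in which $a$ is not a multiple of an integer vector. See Dutour Sikirić [7] for further results on the faces of this cone. Wei, Xu and Yu [14] used Erdahl's theorem to characterise the facets of $C$ when $S=\mathbb Z^n$.

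On $\mathbb Z^n$ every valid quadratic is convex. This fails on $\mathbb Z^n_+$, and when bounded variables are present. We borrow from [8] the idea that invariance in an irrational direction forces non-negativity on a larger set.

## 3 The Convex Sets

This section contains the main theorem and its consequences for normal cones.

### 3.1 Preliminaries

**Definition 1** *A domain is "tame" if it is a finite union of sets $[\alpha,\beta]+\pi\mathbb Z_+$, where $\alpha\le\beta$ and $\pi\in\mathbb R$. The numbers $\pi$ are its "periods".*

We fix one such representation of each tame domain. Examples are finite unions of points and closed (possibly unbounded) intervals, $\mathbb Z$, $\mathbb Z_+$, and $\{0\}\cup\{k,k+1,\ldots\}$.

Let $B=\text{conv}\,S$, which is a product of closed intervals, and let $R$ be its recession cone. For a valid $q$, put

$$Z(q)=\{z\in S:\ q(z)=0\},\qquad V(q)=\{v\in R:\ v^TQv=0\}.$$

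Our first lemma is essentially contained in [9, Subsection 3.3].

**Lemma 1** *There is a cone $R_0\subseteq R$, containing every $v\in R$ that is supported on variables with tame domains, such that*

$$C=\mathrm{conv}\{(x,xx^T):x\in S\}+\mathrm{cone}\{(0,vv^T):v\in R_0\}.$$

**Proof.** Let $W$ be the closure of the set of vectors $(1,x)/\|(1,x)\|$ with $x\in S$. The points added by the closure have the form $(0,v)$ with $v\in R$. Let $R_0$ consist of 0 and the positive multiples of these $v$. A tame domain has gaps of bounded length, so $R_0$ contains the stated vectors.

The matrices $ww^T$ with $w\in W$ form a compact set and have trace 1. They therefore generate a closed convex cone, which is the closure of the cone generated by the matrices $(1,x)(1,x)^T$ with $x\in S$. Fixing the top-left entry at 1 gives the formula. □

Suppose that $Q$ is positive definite or that all domains are tame. By Lemma 1, the face defined by $q$ is non-empty exactly when $Z(q)\neq\emptyset$. In that case, $p$ vanishes on the face if and only if

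$$p(z)=0\ \ (z\in Z(q)),\qquad v^TPv=0\ \ (v\in V(q)).\tag{1}$$

**Lemma 2** *If all domains are tame, every valid quadratic $q$ is bounded below on $B$.*

**Proof.** Let $\rho$ bound the lengths of all gaps in the domains. Given $x\in B$, choose independent random variables $\zeta_i\in D_i$ with mean $x_i$ and $|\zeta_i-x_i|\le\rho$. Then $0\le\mathbb E\,q(\zeta)\le q(x)+\rho^2\sum_i|Q_{ii}|$. □

Call $d$ a *feasible direction* of a set $Y$ at $z\in Y$ if $z+\epsilon d\in Y$ for arbitrarily small $\epsilon>0$. We will use two conditions on a pair $p,q$. The first refers to a set $Y$, and is inherited by the subsets of $Y$.

**(C1)** If $z\in Y$ and $q(z)=0$, then $p(z)\ge0$. If also $p(z)=0$, then $\nabla p(z)^Td\ge0$ for every feasible direction $d$ of $Y$ at $z$ with $\nabla q(z)^Td=0$.

**(C2)** If $v\in R$ and $v^TQv=0$, then $v^TPv\ge0$. If also $v^TPv=0$, then
$$\nabla p(x)^Tv\ge0\ \ \big(x\in B,\ \nabla q(x)^Tv=0\big),\qquad w^TPv\ge0\ \ \big(w\in R,\ w^TQv=0\big).$$

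We also need four classical facts.

- Hoffman's bound [10]: the distance from a point to the solution set of a feasible linear system is at most a constant times the largest constraint violation.
- Dirichlet's theorem [5]: for every real vector $\eta$, there are $\tau_k\to\infty$ and integer vectors $\eta^k$ with $\eta^k-\tau_k\eta\to0$.
- Kronecker's theorem [5]: if $\alpha>0>\beta$ and $\alpha/\beta$ is irrational, then $\alpha\mathbb Z_++\beta\mathbb Z_+$ is dense in $\mathbb R$.
- A closed subgroup of $\mathbb R^k$ is the sum of a subspace and a discrete subgroup of a complementary subspace [1, Chapter VII].

### 3.2 Polyhedra

The next lemma is the sufficiency part of the main result of [6]. We include a short proof for completeness.

**Lemma 3 (Dickinson and Hildebrand)** *Let $A$ be copositive and $A'$ symmetric. Suppose that every $u\ge0$ with $u^TAu=0$ satisfies $u^TA'u\ge0$ and, in the case of equality, $(A'u)_j\ge0$ whenever $(Au)_j=0$. Then $A'+\mu A$ is copositive for all large $\mu$.*

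**Proof.** We use induction on the order of the matrices. If the two forms have no common zero on the unit simplex, the claim follows by compactness. Otherwise, let $u$ be such a zero. Copositivity gives $Au\ge0$. For large $\mu$, the matrix $A''=A'+\mu A$ therefore satisfies $A''u\ge0$, and its proper principal submatrices are copositive by induction. Any $x\ge0$ equals $w+\tau u$, where $\tau\ge0$ and $w\ge0$ has a zero entry. Then $x^TA''x=w^TA''w+2\tau w^TA''u\ge0$. □

**Lemma 4** *Let $q$ be non-negative on a non-empty polyhedron $\Pi$. Suppose that (C1) holds on $\Pi$, and that (C2) holds with $\Pi$ and its recession cone in place of $B$ and $R$. Then $p+\mu q\ge0$ on $\Pi$ for all large $\mu$.*

**Proof.** Choose finitely many points and directions that generate $\Pi$. Let $G$ have a column $(1,g)$ for each point $g$, and a column $(0,g)$ for each direction $g$. Write $q(x)=(1,x)^T\hat Q(1,x)$ with $\hat Q$ symmetric, and define $\hat P$ likewise. Put $A=G^T\hat QG$, which is copositive, and $A'=G^T\hat PG$. Let $u\ge0$ satisfy $u^TAu=0$.

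If $Gu=\lambda(1,z)$ with $\lambda>0$, then $z\in\Pi$ and $q(z)=0$. The entries of $Au$ are $\frac\lambda2\nabla q(z)^Td$, where $d$ is $g-z$ or $g$ according to the type of column. Each such $d$ is feasible at $z$. If $p(z)=0$, the same formula with $p$ gives $A'u$.

If $Gu=(0,v)$, then $v$ is a recession direction with $v^TQv=0$. The entries of $Au$ are $\frac12\nabla q(g)^Tv$ or $g^TQv$, and similarly for $A'u$.

Thus (C1) and (C2) give the hypothesis of Lemma 3. □

When $\Pi$ is a polytope, (C2) holds trivially.

### 3.3 The main theorem

With unbounded integer variables, it is not enough to impose (C1) on $S$.

**Example 1:** Let $S=\mathbb Z_+^2$, $p=x_1-\sqrt2x_2$ and $q=p^2$. Then (C1) holds on $S$, and (C2) holds. However, $p$ takes negative values arbitrarily close to 0 on $S$, so $p+\mu q$ is never valid. □

We therefore enlarge $S$.

**Definition 2** *The set $S(p,q)$ is the closure of the union of all sets $x+\mathbb Rv$, with $x\in S$ and $v\in R$, on which both $p$ and $q$ are constant.*

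Taking $v=0$ shows that $S\subseteq S(p,q)$. The two sets are equal if $S$ is bounded or $Q$ is positive definite. In Example 1, we have $S(p,q)=\mathbb R^2$.

**Theorem 1** *Let $q$ be valid and let $p$ be any quadratic. Suppose that $Q$ is positive definite or that all domains are tame. Then $p+\mu q$ is valid for some $\mu$ if and only if (C1) holds on $S(p,q)$ and (C2) holds.*

**Proof.** *Necessity.* Let $r=p+\mu q$ be valid. By Definition 2, both $q$ and $r$ are non-negative on $S(p,q)$. So $r$ has a non-negative derivative in each feasible direction at each of its zeros in that set, and (C1) follows.

Condition (C2) is trivial if $Q$ is positive definite. Otherwise, $r$ is bounded below on $B$ by Lemma 2. Hence $v^T(P+\mu Q)v\ge0$ for $v\in R$ and, in the case of equality, $\nabla r(x)^Tv\ge0$ for all $x\in B$. Replacing $x$ with $x+\tau w$ and letting $\tau\to\infty$ then gives $w^T(P+\mu Q)v\ge0$ for $w\in R$. This yields (C2).

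*Sufficiency when $Q$ is positive definite.* Suppose that $x^k\in S$ and $(p+kq)(x^k)<0$ for $k=1,2,\ldots$. The sequence is bounded, because $p+kq$ is coercive for large $k$. Pass to a subsequence that converges to some $z\in S$, and along which $x^k-z$ has a fixed sign vector $\sigma\in\{0,\pm1\}^n$. Then $q(z)=0$ and $p(z)\le0$, so $p(z)=0$ by (C1).

Since $S$ is a product, each $\sigma_ie_i$ is feasible at $z$. Thus $\sigma_i\partial_iq(z)\ge0$ and, when equality holds, $\sigma_i\partial_ip(z)\ge0$. For large $k$, it follows that $\sigma_i\partial_i(p+kq)(z)\ge0$ for all $i$. Also $P+kQ$ is positive definite for large $k$. Expanding about $z$ gives $(p+kq)(x^k)\ge0$, a contradiction.

*Sufficiency when the domains are tame.* Adding a multiple of $q$ to $p$ changes neither the hypotheses nor the conclusion, and we do so freely. There are four steps.

*Step 1: making $p$ bounded below.* By Lemma 2, there is a constant $\gamma$ such that $q+\gamma\ge1$ on $B$. Apply Lemma 4 to $p$ and $q+\gamma$ on $B$. Here (C1) is vacuous and (C2) is unchanged. We may therefore assume that $p\ge-\kappa$ on $S$ for some $\kappa>0$, and that $p$ is bounded below on $B$.

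*Step 2: bounding the gradients.* The set $S$ is a finite union of *pieces*, each parametrised by
$$x_i=\alpha_i+(\beta_i-\alpha_i)t_i+\pi_i\nu_i,\qquad t_i\in[0,1],\ \nu_i\in\mathbb Z_+\quad(i\in N).$$
It thus suffices to prove the following claim. If $X=[0,1]^I\times\mathbb Z_+^J$, and $\phi$ is an affine map with $\phi(X)\subseteq S$, then $p+\mu q\ge0$ on $\phi(X)$ for some $\mu$.

We use induction on $|I|+|J|$, and write $p(\xi)$ and $q(\xi)$ for the compositions with $\phi$. Let $X_0$ be the set of $\xi\in X$ such that $\xi_i\in\{0,1\}$ for some $i\in I$, or $\xi_j=0$ for some $j\in J$. It is a finite union of smaller sets of the same type, and is empty in the base case. We may therefore assume that $p\ge0$ on $X_0$. Put
$$\Omega=\{\xi\in X:\ p(\xi)+q(\xi)<0\}.$$
It is enough to find $\mu\ge1$ such that $p+\mu q\ge0$ on $\Omega$. Note that $-\kappa\le p<0$ and $0\le q<\kappa$ on $\Omega$.

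Let $r$ be either $p$ or $p+q$, and let $\xi\in\Omega$. For $i\in I$, the restriction of $r$ to the line through $\xi$ in direction $e_i$ is non-negative at $\xi_i=0$ and $\xi_i=1$, and negative at $\xi$. It has a stationary point in between, so $|\partial_ir(\xi)|\le|\partial_i^2r|$. For $j\in J$, we have $\xi_j\ge1$. Hence $r(\xi\pm e_j)\ge-\kappa$, which gives $|\partial_jr(\xi)|\le\kappa+\frac12|\partial_j^2r|$. The second derivatives are constants, so $\nabla p$ and $\nabla q$ are bounded on $\Omega$.

*Step 3: locating $\Omega$.* Write $\nabla p(\xi)=H_p\xi+c_p$ and $\nabla q(\xi)=H_q\xi+c_q$, and define the polyhedral cone
$$\Gamma=\big\{\eta:\ \eta_I=0,\ \eta_J\ge0,\ H_p\eta=H_q\eta=0,\ c_p^T\eta=c_q^T\eta=0\big\}.$$
Both $p$ and $q$ are invariant under translation by the subspace $L=\Gamma-\Gamma$.

By Step 2, $H_p\xi$ and $H_q\xi$ are bounded on $\Omega$. So each $\xi\in\Omega$ equals $\xi'+\xi''$, where $\xi'$ lies in a fixed bounded set and $H_p\xi''=H_q\xi''=0$. Since $p(\xi)=p(\xi')+c_p^T\xi''$, the function $c_p^T\xi$ is bounded on $\Omega$. The same holds for $c_q^T\xi$. By Hoffman's bound, $\Omega$ lies within a bounded distance of $\Gamma$.

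*Step 4: reducing to polytopes.* Take $\eta^\circ$ in the relative interior of $\Gamma$, and let $K\subseteq J$ be its support. Every vector in $L$ is supported on $K$. Regarding $\mathbb Z^K$ as the set of integer vectors supported on $K$, put $X'=X+\mathbb Z^K$ and
$$Y=\text{cl}(X'+L)=[0,1]^I\times\text{cl}(\mathbb Z^K+L)\times\mathbb Z_+^{J\setminus K}.$$

We first show that $\phi(Y)\subseteq S(p,q)$. Since $\phi(\text{conv}\,X)\subseteq B$, the linear part of $\phi$ maps $\Gamma$ into $R$. Hence $\phi(X-\Gamma)\subseteq S(p,q)$. By Dirichlet's theorem, there are $\tau_k\to\infty$ and $\eta^k\in\mathbb Z^K$ with $\eta^k-\tau_k\eta^\circ\to0$. Let $\xi\in X'$ and $\eta\in L$. For large $k$, we have $\xi+\eta^k\in X$ and $\tau_k\eta^\circ-\eta\in\Gamma$. The difference of these two vectors tends to $\xi+\eta$. Thus $Y\subseteq\text{cl}(X-\Gamma)$, as needed.

By Step 3, every point of $\Omega$ can be translated by a vector of $L$ into a fixed bounded subset of $Y$. This does not change the values of $p$ and $q$. By the structure of closed subgroups, $\text{cl}(\mathbb Z^K+L)$ is a locally finite union of affine subspaces. The bounded subset is therefore covered by finitely many polytopes contained in $Y$.

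The images of these polytopes are polytopes in $S(p,q)$, on which $q\ge0$ and (C1) holds. Applying Lemma 4 to each of them gives the required $\mu$. □

The theorem fails if both of its alternative hypotheses are removed, even for compact domains and convex $q$.

**Example 2:** Let $D_1=\{0\}\cup\{4^{-k}:k\ge1\}$ and $D_2=\{0\}\cup\{4^{-k}+16^{-k}:k\ge1\}$. Take $q=(x_1-x_2)^2$ and $p=-x_1^2$. The origin is the only zero of $q$ in $S$, and both $p$ and $\nabla p$ vanish there. So (C1) and (C2) hold. Yet $p+\mu q$ takes the value $-16^{-k}+\mu\,256^{-k}$, which is negative for large $k$. □

**Remark.** The tame case uses only three properties of $S$. It is a finite union of affine images of sets $[0,1]^I\times\mathbb Z_+^J$, its convex hull is a polyhedron, and it satisfies Lemma 2. Theorem 1 therefore also holds for every non-empty mixed-integer set defined by rational linear constraints.

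Indeed, such a set is the sum of a finite union of polytopes and a finitely generated monoid [11]. If a polytope has vertices $g^1,\ldots,g^k$, each of its points $z$ has the relative neighbourhood $z+\sum_j[0,1/k](g^j-z)$. So the polytope is a finite union of affine images of cubes. Finally, randomly rounding the multipliers of the monoid generators expresses each point of the convex hull as the mean of feasible points at uniformly bounded distance. This gives Lemma 2.

### 3.4 The rational case

For normal cones, the enlargement of $S$ is needed only when irrational directions occur.

**Definition 3** *For tame domains, $V(q)$ is "rational" if, for every choice of one period $\pi_i$ from each domain, the set $\{\nu\in\mathbb R^n_+:(\pi_1\nu_1,\ldots,\pi_n\nu_n)\in V(q)\}$ is a finite union of rational polyhedral cones.*

This holds if $S$ is bounded. It also holds if $Q$ and the periods are rational. To see this, note that the set in question then consists of the zeros of a rational copositive matrix $A$. It is the union, over $I\subseteq N$, of the cones of vectors $\nu\ge0$ that are supported on $I$ and satisfy $A_{II}\nu_I=0$.

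**Theorem 2** *Let $q$ be valid. Suppose that $Q$ is positive definite, or that all domains are tame and $V(q)$ is rational. Let $p$ satisfy (1). Then $p+\mu q$ is valid for some $\mu$ if and only if (C2) holds and, for all $z\in Z(q)$ and $i\in N$ with $\partial_iq(z)=0$,*

$$\partial_ip(z)\ge0\ \text{ unless $z_i$ is a high-point},\qquad\partial_ip(z)\le0\ \text{ unless $z_i$ is a low-point}.\tag{2}$$

**Proof.** If $d$ is a feasible direction of $S$ at $z\in Z(q)$, then so is each $d_ie_i$. Hence every term of $\nabla q(z)^Td$ is non-negative, and it suffices to check (C1) on $S$ for the directions $\pm e_i$. So (2) is equivalent to (C1) on $S$. Theorem 1 now gives necessity, and also sufficiency when $Q$ is positive definite.

In the remaining case, repeat Steps 1 to 3 above, which do not use (C1) except through the induction hypothesis. We need only treat the pieces of $S$ and the sets obtained from them by fixing parameters. Let $\Theta$ be the set of $\eta$ with $\eta_I=0$ and $\eta_J\ge0$ that the linear part of $\phi$ maps into $V(q)$. It contains $\Gamma$, and is a finite union of rational polyhedral cones.

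Let $\eta\in\Theta$. By (1), both $p$ and $q$ are affine along $\eta$. They are bounded below on $\text{conv}\,X$, so the affine functions $\nabla p(\xi)^T\eta$ and $\nabla q(\xi)^T\eta$ of $\xi$ are non-negative there. Fix an interior point $\xi^\circ$ of $\text{conv}\,X$. Then $\nabla(p+q)(\xi^\circ)^T\eta\ge0$, with equality exactly when $\eta\in\Gamma$. Thus the convex cone $\Gamma$ is a finite union of faces of rational polyhedral cones, and so is generated by integer vectors.

In Step 4, we can now take $\eta^\circ$ integral, and translate the points of $\Omega$ into a bounded subset of $X'$ by integer vectors of $L$. Adding a fixed integer multiple of $\eta^\circ$ moves them into a bounded subset of $X$. This subset is covered by finitely many polytopes in $X$, so (C1) is needed only on $S$. □

### 3.5 Normal cones and vertices

A face has the same normal cone as the smallest exposed face containing it. It is therefore enough to consider faces defined by valid quadratics.

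**Corollary 1** *Let a valid $q$ define a non-empty face $F$. Suppose that $Q$ is positive definite or that all domains are tame. Then $\mathcal N(F)+\mathbb Rq$ is the set of quadratics $p$ that satisfy (1), (C1) on $S(p,q)$, and (C2). This set has the same dimension as $\mathcal N(F)$. Under the hypotheses of Theorem 2, one can replace (C1) with (2).*

**Proof.** A quadratic $p$ lies in $\mathcal N(F)+\mathbb Rq$ if and only if it vanishes on $F$ and some $p+\mu q$ is valid. Apply Theorems 1 and 2. The dimensions agree because $q\in\mathcal N(F)$. □

**Corollary 2** *Let the domains be arbitrary closed sets. Suppose that exactly $k$ coordinates of $x^*\in S$ are not boundary points. Then the normal cone of $C$ at $(x^*,x^*x^{*T})$ has dimension $n+\binom{n+1}{2}-k$.*

**Proof.** Take $q=\|x-x^*\|^2$. The set in Corollary 1 is defined by $p(x^*)=0$ and the sign conditions (2) at $x^*$. These force $\partial_ip(x^*)=0$ exactly when $x_i^*$ is not a boundary point. □

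In particular, the point is a vertex if and only if $k=0$, which is Theorem 1 of [9].

## 4 Valid Inequalities and Facets

We now give a general test for non-domination, and then consider psd inequalities and lifted Boolean quadric inequalities.

### 4.1 Non-dominated inequalities

Say that $p$ is *controlled* by $q$ if $|p|\le\mu q$ on $S$ for some $\mu>0$. If $q$ is a sum of two valid quadratics, it controls both. Conversely, if $q$ controls $p$, it is the sum of the valid quadratics $(q\pm p/\mu)/2$. So a valid $q\notin E$ is non-dominated if and only if it controls only the members of $\mathbb Rq+E$.

**Corollary 3** *Under the hypotheses of Theorem 2, a valid $q\notin E$ is non-dominated if and only if every solution $p$ of the following linear system lies in $\mathbb Rq+E$:*

$$\begin{aligned}
p(z)&=0&&\big(z\in Z(q)\big)\\
\partial_ip(z)&=0&&\big(z\in Z(q),\ z_i\text{ not isolated},\ \partial_iq(z)=0\big)\\
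\nabla p(x)^Tv&=0&&\big(v\in V(q),\ x\in B,\ \nabla q(x)^Tv=0\big)\\
w^TPv&=0&&\big(v\in V(q),\ w\in R,\ w^TQv=0\big).
\end{aligned}$$

**Proof.** A controlled $p$ satisfies (1), by Theorem 1 applied to $\pm p$. A solution of the system also satisfies (1), as one sees by taking $w=v$. Theorem 2, applied to $\pm p$, now shows that the solutions are exactly the controlled quadratics. □

### 4.2 Psd inequalities

Let the domains be tame, and let $h(x)=a^Tx-s$ with $a\neq0$. For $q=h^2$, the sets $Z(q)$ and $V(q)$ are
$$Z=\{z\in S:a^Tz=s\},\qquad V=\{v\in R:a^Tv=0\}.$$

Call $a$ *incommensurate* if two domains $D_i$ and $D_j$, with $i\ne j$, have periods such that $a_i\pi_i>0>a_j\pi_j$ and $a_i\pi_i/(a_j\pi_j)$ is irrational. Otherwise, call it *commensurate*.

The vector $a$ is commensurate if it and the periods are rational. If the domains are finite unions of intervals, any given real $a$ can be treated as commensurate, because the period of a half-line can be rescaled freely.

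**Theorem 3** *Let all domains be tame.*

*(a) If $a$ is incommensurate, then $h^2$ is non-dominated.*

*(b) If $a$ is commensurate, then $h^2$ is non-dominated if and only if every solution of*
$$p(z)=0\ \ (z\in Z),\quad\partial_ip(z)=0\ \ (z\in Z,\ z_i\text{ not isolated}),\quad\nabla p(x)^Tv=0\ \ (x\in B,\ v\in V)\tag{3}$$
*lies in $\mathbb Rh^2+E$.*

*(c) If $a$ is commensurate, then $h^2$ defines a maximal face if and only if $Z\neq\emptyset$ and every solution of*
$$\begin{gathered}p(z)=0\ \ (z\in Z),\qquad\text{(2) for all }z\in Z\text{ and }i\in N,\\ v^TPv=0\ \ (v\in V),\qquad\nabla p(x)^Tv\ge0\ \ (x\in B,\ v\in V)\end{gathered}\tag{4}$$
*lies in $\mathbb Rh^2+E$.*

*(d) For every $a\ne0$, if $h^2$ defines a maximal face, then it is non-dominated.*

**Proof.** Note that $h^2\notin E$, since $S$ does not lie in a hyperplane.

(a) Let $i$ and $j$ be as in the definition, and let $|p|\le\mu h^2$ on $S$. The vector $v=e_i/a_i-e_j/a_j$ lies in $V$. Condition (C2) for $\pm p$ gives $\nabla p(x)^Tv=0$ on $B$, and hence everywhere. So $p=\lambda h^2+h\,b(x')+r(x')$, where $x'$ consists of the variables other than $x_i$ and $x_j$, the function $b$ is affine, and $r$ is quadratic.

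Fix a feasible value of $x'$. By Kronecker's theorem, $h$ still takes a dense set of values. Thus $|\lambda\tau^2+\tau b(x')+r(x')|\le\mu\tau^2$ for all real $\tau$. This forces $b(x')=r(x')=0$, and so $p-\lambda h^2\in E$.

(b) The cone $\{\nu\ge0:\sum_ia_i\pi_i\nu_i=0\}$ is generated by the vectors $e_i$ with $a_i\pi_i=0$ and the vectors $e_i/(a_i\pi_i)-e_j/(a_j\pi_j)$ with $a_i\pi_i>0>a_j\pi_j$. Hence $V$ is rational. The gradient of $h^2$ vanishes on $Z$, and is everywhere orthogonal to $V$. So the first three families of equations in Corollary 3 become (3), and the fourth follows from the third.

(c) Let $F$ be the face defined by $h^2$. The empty face is not maximal, so assume that $Z\ne\emptyset$. By Corollary 1, the solutions of (4) form $\mathcal N(F)+\mathbb Rh^2$. (The inequalities $w^TPv\ge0$ in (C2) follow from the last family in (4).)

Suppose that all solutions lie in $\mathbb Rh^2+E$. Every proper face containing $F$ lies in a face defined by some $r\in\mathcal N(F)\setminus E$. Modulo $E$, this $r$ is a non-zero multiple of $h^2$. So $F$ is maximal.

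Conversely, suppose that $F$ is maximal and that $p\notin\mathbb Rh^2+E$ solves (4). The set of $\mu$ for which $p+\mu h^2$ is valid is non-empty, closed and bounded below. Take its least element, and let $r=p+\mu h^2$. Then $r\notin E$, so $r$ defines a proper face containing $F$. That face must be $F$. By (1), $Z(r)=Z$ and $V(r)=V$.

Now apply Theorem 2 with $r$ in place of $q$ and $-h^2$ in place of $p$. All of its conditions hold with equality. Hence $r-\epsilon h^2$ is valid for some $\epsilon>0$, contradicting the choice of $\mu$.

(d) Every solution of (3) solves (4). So the claim follows from (a), (b) and (c). □

For semi-continuous variables, the conditions become combinatorial once finitely many values of $s$ are excluded.

**Corollary 4** *Let $n\ge2$ and $D_i=\{0\}\cup[\ell_i,u_i]$, where $0<\ell_i<u_i<\infty$. Suppose that $h$ has no zero in $\prod_i\{0,\ell_i,u_i\}$. The following are equivalent: (i) $h^2$ defines a maximal face; (ii) $h^2$ is non-dominated; (iii) for all $i\ne j$, some $z\in Z$ has $z_iz_j>0$.*

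**Proof.** Theorem 3(d) shows that (i) implies (ii). If (iii) fails for $i$ and $j$, then $h^2$ is bounded away from zero on the compact set $\{x\in S:x_ix_j>0\}$. So $h^2$ controls $x_ix_j$. Since $E=\{0\}$, (ii) fails.

Now assume (iii), and let $p$ solve (4). Take $z\in Z$ with support $I$, and consider the box $\prod_{i\in I}[\ell_i,u_i]$ in the coordinate subspace $\mathbb R^I$. The hyperplane $h=0$ meets this box but avoids its vertices, so it meets the interior. By (4), the restriction of $p$ to $\mathbb R^I$ vanishes, with its gradient, on a relatively open part of that hyperplane. The restriction is therefore $\lambda h^2$ for some $\lambda$.

As $s\ne0$, evaluation at the origin gives $\lambda=p(0)/s^2$, whatever $I$ is. By (iii), $p-\lambda h^2$ vanishes on every coordinate plane, and so is zero. Theorem 3(c) gives (i). □

**Example 3:** Let $D_i=\{0\}\cup[0.3,0.6]$ for all $i$, and let $h=\sum_ix_i-1$. The points $(e_i+e_j)/2$ show that $h^2$ is non-dominated and defines a maximal face for every $n\ge2$. The sufficient condition in [9, Proposition 9] applies only when $n\le3$. □

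### 4.3 Internal BQP inequalities

In this subsection, the domains need not be tame. Let $M\subseteq N$ have $m\ge2$ elements, and suppose that $D_i\cap[0,1]=\{0,1\}$ for all $i\in M$. Let $f$ be a multilinear quadratic in $x_M$, scaled to have rational coefficients, such that $f\ge0$ defines a facet of $\mathrm{BQP}_m$. Put
$$g_i=x_i^2-x_i,\qquad f_\delta=f+\sum_{i\in M}\delta_ig_i.$$

Proposition 13 of [9] states that some $f_\delta$ defines a facet of $C$, provided that $D_i$ is finite for all $i\in M$. To go further, we need a lemma. Let $Z_f$ be the set of zeros of $f$ in $\{0,1\}^M$, and let $Z^\circ=\{x\in S:x_M\in Z_f\}$.

**Lemma 5** *(a) Modulo $E$, every quadratic that vanishes on $Z^\circ$ is a linear combination of $f$ and the $g_i$. (b) For $i\in M$ and $t\notin[0,1]$, there is a point with $f\le0$, $x_i=t$, and $x_j\in\{0,1\}$ for $j\in M\setminus\{i\}$.*

**Proof.** Since $f$ defines a facet, any quadratic in $x_M$ that vanishes on $Z_f$ agrees with a multiple of $f$ on $\{0,1\}^M$. Suppose that an affine function $b$ vanishes on $Z_f$. Then $x_ib$ and $(1-x_i)b$ agree with multiples of $f$ on $\{0,1\}^M$, and have disjoint supports there. One of them must vanish on $\{0,1\}^M$, so $b$ is a multiple of $x_i$ or of $1-x_i$. This holds for two different indices, so $b=0$. Thus $Z_f$ affinely spans $\mathbb R^M$.

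For (a), write the quadratic as $p_0(x_M)+\sum_{j\notin M}x_jb_j(x_M)+p_1(x_{N\setminus M})$, where the $b_j$ are linear forms. Comparing two values of $x_j$ shows that $b_j$ is constant on $Z_f$, and so $b_j=0$. After moving a constant between $p_0$ and $p_1$, we have $p_1\in E$ and $p_0=0$ on $Z_f$. The claim follows.

For (b), choose a point of $Z_f$ with $x_i=1$ if $t>1$, or with $x_i=0$ if $t<0$. Then change $x_i$ to $t$, and use the fact that $f$ is affine in $x_i$. □

**Theorem 4** *In the above setting, the following hold.*

*(a) For some $\delta\ge0$, the quadratic $f_\delta$ is valid and non-dominated.*

*(b) Suppose that, for each $i\in M$, either $D_i=\mathbb Z$, or $D_i$ is bounded and has 0 and 1 as isolated points. Then $f_\delta$ defines a facet of $C$ for some $\delta\ge0$.*

*(c) Suppose that $M=\{1,2\}$, that $f=(1-x_1)(1-x_2)$, and that 1 is isolated in neither $D_1$ nor $D_2$. Then no $f_\delta$ defines a facet of $C$.*

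**Proof.** (a) For $x\in S$, let $\rho_i$ be the distance from $x_i$ to $\{0,1\}$. Then $g_i(x)=\rho_i+\rho_i^2$. Expanding $f$ about the nearest binary point shows that $f\ge-\kappa\sum_ig_i$ on $S$ for some constant $\kappa$. So $f_\delta$ is valid when all $\delta_i$ are large.

The valid quadratics that vanish on $Z^\circ$ form a closed convex cone. Modulo $E$, this cone is pointed, and hence generated by its extreme rays. By Lemma 5(a), its members have the form $\lambda f+\sum_i\delta_ig_i$ modulo $E$. Evaluation at a binary point with $f>0$ shows that $\lambda$ is unique and non-negative.

Some member has $\lambda>0$, so some extreme ray is generated by a quadratic $f_\delta$. We can set $\delta_i=0$ when $D_i=\{0,1\}$, and Lemma 5(b) gives $\delta_i\ge0$ otherwise. If $f_\delta$ is a sum of two valid quadratics, both vanish on $Z^\circ$. So $f_\delta$ is non-dominated.

(b) We use sequential lifting [12], and show that each step yields a new zero or a new ray. We ignore the variables outside $M$ until the end. Set $\delta_i=0$ when $D_i=\{0,1\}$. Lift the other variables one at a time, beginning with those whose domain is $\mathbb Z$.

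Before a given step, let $q$ be the sum of $f$ and the terms $\delta_jg_j$ found so far. Let $S'$ be the set in which the lifted variables range over their domains and the others are binary. Let $U$ be the set of lifted indices with domain $\mathbb Z$. We maintain that $q\ge0$ on $S'$ and that $Q_{UU}$ is rational.

The matrix $Q_{UU}$ is positive semidefinite, and its kernel $L$ is spanned by integer vectors. For such a vector $v$ and $x\in S'$, the function $q(x+\tau v)$ is affine in $\tau$ and non-negative for $\tau\in\mathbb Z$. So $\nabla q(x)^Tv=0$ on $S'$, and hence everywhere. Thus $q$ is invariant under translation by $L$.

Let $i$ be the next index. Let $S''$ be obtained from $S'$ by letting $x_i$ range over the closed set $D_i\setminus\{0,1\}$ instead, and put
$$\delta_i=\sup\{-q(x)/g_i(x):\ x\in S''\}.$$
By Lemma 5(b), $\delta_i\ge0$. Translating by integer vectors of $L$, we may restrict $x_U$ to lie within a fixed distance of $L^\perp$. On this part of $S''$, there are constants $\epsilon,\kappa>0$ with
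$$q(x)\ge\epsilon\|x_U\|^2-\kappa(1+x_i^2),\qquad g_i(x)\ge\epsilon(1+x_i^2).$$
The second bound uses the isolation of 0 and 1. Hence $\delta_i$ is finite. Along a maximising sequence we eventually have $q\le g_i$, and so $\|x_U\|=O(1+|x_i|)$. There are two cases.

- If $x_i$ is bounded along a subsequence, the supremum is attained. Then $q+\delta_ig_i$ has a zero in $S''$.
- Otherwise, $D_i=\mathbb Z$ and a subsequence of $x/x_i$ converges. Its limit $v$ is supported on $U\cup\{i\}$, and satisfies $v_i=1$ and $v^TQv+\delta_i=0$.

When $D_i=\mathbb Z$, the number $\delta_i$ is rational. In the first case, it is the value of $-q/g_i$ at an integer point, and $q$ is still rational. In the second, $-\delta_i$ is the minimum of the rational form $v^TQv$ over the vectors supported on $U\cup\{i\}$ with $v_i=1$. So the process can continue.

At the end, $f_\delta$ is valid. Let $F$ be its face. The zeros found above give points of $F$ and, by Lemma 1, the vectors $v$ give rays of $F$. By Lemma 5(a), a quadratic that vanishes on $F$ equals $\lambda f_\delta+\sum_i\theta_ig_i$ modulo $E$, where $i$ runs over the lifted indices. The point or ray found when lifting $i$ gives a homogeneous linear equation in $\theta$ that involves $\theta_i$, but no later coefficient. Hence $\theta=0$, and $F$ is a facet.

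(c) Let $f_\delta$ be valid. Setting $x_2=0$ gives $(x_1-1)(\delta_1x_1-1)\ge0$. Letting $x_1$ decrease to 1 within $D_1$ gives $\delta_1\ge1$. Similarly, $\delta_2\ge1$. So, on $S$,
$$f_\delta\ \ge\ f+g_1+g_2=(x_1+x_2-1)^2-x_1x_2.$$

Consider a zero of $f_\delta$ in $S$. If $x_1x_2\le0$, the last expression shows that $\{x_1,x_2\}=\{0,1\}$. If $x_1x_2>0$, then $f\ge0$, and so $g_1=0$. Thus $g_1$ vanishes at every zero. Moreover, $f_\delta$ is strictly convex in $(x_1,x_2)$, so $v_1=0$ for all $v\in V(f_\delta)$. By Lemma 1, $g_1$ vanishes on the face defined by $f_\delta$.

Finally, $g_1\notin E$, and at $x_1=x_2=0$ we have $g_1=0$ and $f_\delta=1$. So $g_1\notin\mathbb Rf_\delta+E$, and the face is not a facet. □

The quadratic $f+g_1+g_2$ in the last proof appears in Example 2 of [9], where it is observed not to define a facet for semi-continuous domains. Part (c) shows that no other choice of coefficients does better.

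**Corollary 5** *Let every domain equal a bounded closed set $D$ with $D\cap[0,1]=\{0,1\}$, and let $n\ge2$. Every facet of $\mathrm{BQP}_m$, for $2\le m\le n$, lifts to a facet-defining quadratic $f_\delta$ if and only if 0 and 1 are isolated in $D$.*

**Proof.** Apply parts (b) and (c) of Theorem 4. If 0 is the non-isolated point, first replace each $x_i$ with $1-x_i$. □

## 5 Conclusion

The vertex theorem of Galli and Letchford is a special case of a first-order description of normal cones. For tame domains, this description applies to every face. For arbitrary closed domains, it applies to the faces defined by strictly convex quadratics.

Three questions remain. First, we have not characterised the psd inequalities that define maximal faces when the coefficient vector is incommensurate. Second, both questions about psd inequalities stay open for domains that are not tame, where Example 2 shows that first-order information can be insufficient. Third, our criteria are linear systems indexed by the zeros of an inequality, and we make no claim that they can be checked in polynomial time. It would be useful to find families for which they lead to efficient procedures for strengthening cutting planes.

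## References

[1] N. Bourbaki (1989) *General Topology, Chapters 5–10.* Berlin: Springer.

[2] C. Buchheim & A. Wiegele (2013) Semidefinite relaxations for non-convex quadratic mixed-integer programming. *Math. Program.*, 141, 435–452.

[3] S. Burer & A.N. Letchford (2009) On non-convex quadratic programming with box constraints. *SIAM J. Optim.*, 20, 1073–1089.

[4] S. Burer & A.N. Letchford (2014) Unbounded convex sets for non-convex mixed-integer quadratic programming. *Math. Program.*, 143, 231–256.

[5] J.W.S. Cassels (1957) *An Introduction to Diophantine Approximation.* Cambridge: Cambridge University Press.

[6] P.J.C. Dickinson & R. Hildebrand (2016) Considering copositivity locally. *J. Math. Anal. Appl.*, 437, 1184–1195.

[7] M. Dutour Sikirić (2015) The seven dimensional perfect Delaunay polytopes and Delaunay simplices. arXiv:1505.03687.

[8] R. Erdahl (1992) A cone of inhomogeneous second-order polynomials. *Discr. Comput. Geom.*, 8, 387–416.

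[9] L. Galli & A.N. Letchford (2021) Valid inequalities for quadratic optimisation with domain constraints. *Discr. Optim.*, 41, article 100661.

[10] A.J. Hoffman (1952) On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49, 263–265.

[11] R.R. Meyer (1974) On the existence of optimal solutions to integer and mixed-integer programming problems. *Math. Program.*, 7, 223–235.

[12] M.W. Padberg (1975) A note on zero-one programming. *Oper. Res.*, 23, 833–837.

[13] M.W. Padberg (1989) The boolean quadric polytope: some characteristics, facets and relatives. *Math. Program.*, 45, 139–172.

[14] L. Wei, T. Xu & K. Yu (2026) On the Chvátal–Gomory closure of integer quadratic programs. arXiv:2610.34053.

[15] Y. Zhang, Y. Ouyang & B. Yang (2026) Quadratic convexification with two switching variables via extreme rays. arXiv:2611.15745.
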